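# A QUARTIC THRESHOLD FOR THE SMOOTHING PARAMETER OF A PROJECTED VARIABLE METRIC ALGORITHM FOR MATHEMATICAL PROGRAMS WITH EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The projected variable metric algorithm of Zhu, Fang and Zhang takes one line search step on a Fischer–Burmeister smoothing of an MPEC and then lowers the smoothing parameter. We ask which prescribed nonincreasing sequences $\mu_k\to0$ make it globally convergent without strict complementarity. Over all runs with bounded iterates, bounded uniformly positive definite metrics and uniformly full-rank constraint Jacobians, C-stationarity of the accumulation points is guaranteed if and only if $\sum_k k\sqrt{\mu_k}=\infty$. Thus $\mu_k=k^{-p}$ is admissible exactly for $0<p\le4$, whereas the usual curvature argument covers $p\le2$. For fixed $\mu$ and a fixed small tolerance, the worst-case number of iterations has order $\mu^{-1/4}$. Much faster decrease is admissible when the metrics converge or the limit has only one degenerate pair. The original rule of halving $\mu_k$, however, can fail even with a constant metric and a single pair.

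2020 Mathematics Subject Classification: 90C33, 90C55, 65K05.

Keywords and phrases: equilibrium constraints, projected variable metric algorithm, smoothing parameter, global convergence, iteration complexity.

## 1. Introduction

Let $f:\mathbb R^{n+m}\to\mathbb R$ and $F:\mathbb R^{n+m}\to\mathbb R^m$ be smooth. This paper concerns the mathematical program with equilibrium constraints (MPEC)

$$\min f(x,y)\quad\text{s.t.}\quad 0\le F(x,y)\perp y\ge0.\tag{1.1}$$

Zhu, Fang and Zhang [15] introduce a slack $w=F(x,y)$ and replace each complementarity condition by $\varphi(y_i,w_i,\mu)=0$, where

$$\varphi(a,b,\mu)=a+b-\sqrt{a^2+b^2+2\mu}.$$

Each of their iterations takes one projected variable metric step and halves $\mu$. Their convergence proof passes to the limit in the constraint gradients, which presupposes that no pair $(y_i,w_i)$ tends to $(0,0)$. The earlier SQP method of Fukushima, Luo and Pang [4] also lowers $\mu$ geometrically and requires such a nondegenerate limit. The implicit method of Jiang and Ralph [6] requires one as well.

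Degenerate limits are covered by methods that lower $\mu$ only after the current smoothed problem has been solved to some accuracy [6, 14], and by methods with inequality or complementarity constrained subproblems [2, 9]. Single-loop methods with a prescribed parameter have been studied for other nonsmooth problems [3, 7, 13]. Their analyses bound the step size below by the reciprocal of the curvature and require these bounds to have a divergent sum. The curvature of $\varphi$ has order $\mu^{-1/2}$, so this argument leads here to the condition $\sum\sqrt{\mu_k}=\infty$.

In this paper, we determine how fast $\mu_k$ may decrease in the algorithm of [15]. Under assumptions H 2.1 and H 2.2 below, we prove the following.

1. If $\sum k\sqrt{\mu_k}=\infty$, every accumulation point is C-stationary (Theorem 3.1). For every other schedule, some run converges to a nonstationary point of a problem with two pairs (Theorem 4.1).
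2. For fixed $\mu$, an approximate KKT point of fixed accuracy is found in $O(\mu^{-1/4})$ iterations instead of $O(\mu^{-1/2})$. The exponent is exact (Theorem 3.2 and Corollary 4.1).
3. If the metrics converge, $\log(1/\mu_k)=o(k^{1/3})$ suffices. If the accumulation point has at most one degenerate pair, $\log(1/\mu_k)=o(k)$ suffices (Theorem 3.3). Halving can fail even when both restrictions hold (Theorem 4.2).

The gain comes from the concavity of $\varphi$. Linearization errors all have the same sign, so short steps accumulate a residual that pushes the iterate away from the corner. The residual behaves like a solution of a Riccati equation, and we measure it by an angle, as in Prüfer's substitution [10]. The resulting criterion resembles the moment conditions of nonoscillation theory [5]. Convergence of other line search methods to nonstationary points is known from [1, 8, 12].

## 2. Preliminaries and Algorithm

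We use the notation

$$z=(x,y,w),\qquad g(z)=\nabla_z f,\qquad \varepsilon=\sqrt{2\mu},$$

$$H(z,\mu)=\big(F(x,y)-w,\ \varphi(y_1,w_1,\mu),\dots,\varphi(y_m,w_m,\mu)\big),$$

$$G_c(z,\mu)=f(x,y)+c\|H(z,\mu)\|_1 .$$

We write $g_k=g(z^k)$ and $H_k=H(z^k,\mu_k)$. The columns of $A_k$ are the gradients of the components of $H(\cdot,\mu_k)$ at $z^k$. A *schedule* is a positive nonincreasing sequence $\mu_k\to0$.

Following [11], a point $z$ with $H(z,0)=0$ is *C-stationary* if there are $v,\xi,\zeta\in\mathbb R^m$ such that

$$g(z)+\nabla_z(F-w)\,v+(0,\xi,\zeta)=0,\qquad y_i\xi_i=w_i\zeta_i=0,\qquad \xi_i\zeta_i\ge0\quad\text{for all } i.$$

Pair $i$ is *degenerate* if $y_i=w_i=0$.

The algorithm of [15], with a general sequence $\mu_k$ and without a stopping test, is as follows.

**Algorithm A:**

**Step 1.** Choose $\alpha\in(0,\frac12)$, $\tau\in(2,3)$, $c_0>0$, $\hat c>0$, a point $z^1$ and a symmetric positive definite matrix $B_1$. Set $k=1$.

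**Step 2.** Compute

$$v^k=(A_k^TB_kA_k)^{-1}(H_k-A_k^TB_kg_k),\qquad d^k=-B_k(g_k+A_kv^k).$$

**Step 3.** Let $\bar c_k=c_0+\max\{|v_j^k|:(H_k)_j\ne0\}$, an empty maximum being zero. Set $c_k=\max\{\bar c_k,c_{k-1}+\hat c\}$ if $c_{k-1}\le\bar c_k$, and $c_k=c_{k-1}$ otherwise. Put $D_k=g_k^Td^k-c_k\|H_k\|_1$.

**Step 4.** With $\mathbf 1=(1,\dots,1)^T$, let

$$s^k=-B_kA_k(A_k^TB_kA_k)^{-1}\big(\|d^k\|^\tau\mathbf 1+H(z^k+d^k,\mu_k)\big).$$

If $G_{c_k}(z^k+d^k+s^k,\mu_k)\le G_{c_k}(z^k,\mu_k)+\alpha D_k$, set $\lambda_k=1$ and $z^{k+1}=z^k+d^k+s^k$, and go to Step 6.

**Step 5.** Let $\lambda_k$ be the largest $\lambda\in\{1,\frac12,\frac14,\dots\}$ with

$$G_{c_k}(z^k+\lambda d^k,\mu_k)\le G_{c_k}(z^k,\mu_k)+\alpha\lambda D_k,$$

and set $z^{k+1}=z^k+\lambda_kd^k$.

**Step 6.** Choose a symmetric positive definite matrix $B_{k+1}$, increase $k$ by one and return to Step 2.

As printed, [15] halves $\mu$ between the computation of $d^k$ and the line search. Its analysis uses one value throughout an iteration, and so do we.

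We make two assumptions.

**H 2.1.** The functions $f$ and $F$ are of class $C^2$.

**H 2.2.** The iterates lie in a compact set $Z$. There are $a_1,b_1,\sigma>0$ such that $a_1I\preceq B_k\preceq b_1I$ and the least singular value of $A_k$ is at least $\sigma$, for all $k$.

The condition on $A_k$ is automatic if $\nabla_yF$ is a P-matrix on $Z$. Indeed, $(\partial_a\varphi,\partial_b\varphi)$ lies in the closed unit disc about $(1,1)$. This disc is a compact subset of $\mathbb R^2_+\setminus\{0\}$, so the $(y,w)$ block of $A_k$ is uniformly nonsingular.

The letter $C$ denotes positive constants that may change from line to line. Unless stated otherwise, they depend only on $f,F,Z,a_1,b_1,\sigma$, the parameters in Step 1, and an upper bound for $\mu_1$.

**Lemma 2.1.** *Suppose that H 2.1 and H 2.2 hold and that $\mu_k>0$ is nonincreasing.*

*(i) The quantities $d^k,v^k,c_k$ are bounded, $D_k\le-\|d^k\|^2/b_1$, and $\sum_k\lambda_k\|d^k\|^2\le C$.*

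*(ii) If $\mu_k\to0$ and an accumulation point $z^*$ is not C-stationary, then*

$$z^k\to z^*,\qquad \liminf_k\|d^k\|>0,\qquad \sum_k\lambda_k<\infty.\tag{2.1}$$

**Proof.** (i) Boundedness follows from Steps 2 and 3. Step 2 also gives

$$B_k^{-1}d^k+g_k+A_kv^k=0,\qquad A_k^Td^k=-H_k.\tag{2.2}$$

Hence $D_k$ is the directional derivative of the merit function along $d^k$, and

$$D_k=-(d^k)^TB_k^{-1}d^k+(v^k)^TH_k-c_k\|H_k\|_1\le-\|d^k\|^2/b_1 .$$

In particular, the line search terminates. If $d^k=0$, then $s^k=0$ and Step 4 accepts. Since $\varphi$ is 1-Lipschitz in $\varepsilon$,

$$G_{c_{k+1}}(z^{k+1},\mu_{k+1})\le G_{c_k}(z^k,\mu_k)+\alpha\lambda_kD_k+C(c_{k+1}-c_k)+C(\varepsilon_k-\varepsilon_{k+1}).$$

Summing these inequalities proves (i).

(ii) Suppose that $z^k\to z^*$ and $d^k\to0$ along a subsequence. Pass to the limit in (2.2), taking for $\xi_i$ and $\zeta_i$ subsequential limits of $v^k_{m+i}\partial_a\varphi$ and $v^k_{m+i}\partial_b\varphi$. Both partial derivatives are nonnegative. The first tends to zero if $y_i^*>0$, and the second does if $w_i^*>0$. Thus $z^*$ would be C-stationary.

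Consequently there are $\delta>0$ and a ball about $z^*$ such that $\|d^k\|\ge\delta$ whenever $k$ is large and $z^k$ is in the ball. By (2.2), $\|s^k\|\le C\|d^k\|$, so $\|z^{k+1}-z^k\|\le C\lambda_k\|d^k\|$. By (i), the steps starting in the ball have finite total length. The sequence returns arbitrarily close to $z^*$, so it eventually stays in the ball and converges to $z^*$. The rest of (2.1) follows from (i). ∎

## 3. Global Convergence of the Algorithm

Throughout this section, H 2.1 and H 2.2 are in force and $\mu_k>0$ is nonincreasing.

We first examine one pair. For $u=(a,b,\varepsilon)$ with $\varepsilon>0$, put

$$\rho=\|u\|,\qquad \hat u=u/\rho,\qquad r=\rho-a-b=-\varphi(a,b,\mu),\qquad R=\sqrt{r^2+\varepsilon^2}.$$

Note that $|r|\le(1+\sqrt2)\rho$ and $R\le3\rho$. Let $p=(da,db,0)$ satisfy the linearized equation

$$\langle\hat u,p\rangle-da-db=-r.\tag{3.1}$$

Then the residual at $u+\lambda p$ equals

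$$(1-\lambda)r+\beta(\lambda),\qquad\text{where}\quad\beta(\lambda)=\|u+\lambda p\|-\langle\hat u,u+\lambda p\rangle\ge0.\tag{3.2}$$

**Lemma 3.1.** *Let $0<\lambda\le\frac1{16}$ and $\Gamma,K>0$. If $\beta(2\lambda)\ge\Gamma\lambda$ and $\|p\|^2\le K\Gamma$, then*

$$\rho\le2K\lambda,\qquad \|p\|\ge\frac\Gamma4,\qquad \beta(\lambda)\ge\frac{\Gamma R^2}{6000K^2\lambda}.$$

**Proof.** The first two claims follow from $\beta(2\lambda)\le2\lambda^2\|p\|^2/\rho$ and $\beta(2\lambda)\le4\lambda\|p\|$. Write $p=p_0\hat u+p_\perp$ with $p_\perp\perp\hat u$. For every $t\ge0$,

$$\beta(t)\,\big(\|u+tp\|+\rho+tp_0\big)=t^2\|p_\perp\|^2.\tag{3.3}$$

We distinguish two cases.

**Case 1.** Suppose that $\rho\ge4\lambda\|p\|$. For $t=\lambda$ and $t=2\lambda$, the bracket in (3.3) lies in $[\rho,3\rho]$. Hence $\beta(\lambda)\ge\beta(2\lambda)/12\ge\Gamma\lambda/12$. The third claim follows because $R\le6K\lambda$.

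**Case 2.** Suppose that $\rho<4\lambda\|p\|$, so that $\rho<\|p\|/4$. The third component of $p$ vanishes, which gives $\varepsilon\le\rho\|p_\perp\|/\|p\|$. With $e=(1,1,0)$, equation (3.1) reads

$$r(\rho+p_0)=\rho\langle e,p_\perp\rangle .$$

If $\|p_\perp\|\le\|p\|/2$, then $|\rho+p_0|\ge\|p\|/2$, and so $|r|\le2\sqrt2\,\rho\|p_\perp\|/\|p\|$. Otherwise $|r|\le(1+\sqrt2)\rho\le5\rho\|p_\perp\|/\|p\|$. In both situations,

$$R\le6\rho\|p_\perp\|/\|p\|.$$

For $t=\lambda$, the bracket in (3.3) is at most $10\lambda\|p\|$. Therefore

$$\beta(\lambda)\ge\frac{\lambda\|p\|R^2}{360\rho^2}\ge\frac{\Gamma R^2}{5760K^2\lambda}.\qquad∎$$

Subscripts $i,k$ will denote these quantities for $u=(y_i^k,w_i^k,\varepsilon_k)$ and $p=(dy_i^k,dw_i^k,0)$. Equation (3.1) holds for them by (2.2).

**Lemma 3.2.** *There are constants $\bar\lambda\in(0,\frac1{16}]$ and $K$ with the following property. Whenever $\lambda_k\le\bar\lambda$, some pair $i$ satisfies*

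$$\begin{gathered}\beta_{i,k}(2\lambda_k)\ge\frac{\lambda_k\|d^k\|^2}{K},\qquad \rho_{i,k}\le2K\lambda_k,\\ \|p_{i,k}\|\ge\frac{\|d^k\|^2}{4K},\qquad \beta_{i,k}(\lambda_k)\ge\frac{\|d^k\|^2R_{i,k}^2}{C\lambda_k}.\end{gathered}\tag{3.4}$$

We then call iteration $k$ *short* and say that pair $i$ *blocks* it.

**Proof.** By Taylor's formula and (3.2), for $0\le\lambda\le1$,

$$G_{c_k}(z^k+\lambda d^k,\mu_k)\le G_{c_k}(z^k,\mu_k)+\lambda D_k+C\lambda^2\|d^k\|^2+c_k\sum_i\beta_{i,k}(\lambda).$$

The step $2\lambda_k$ was rejected, and $\alpha<\frac12$. If $\bar\lambda$ is small enough, it follows that

$$c_k\sum_i\beta_{i,k}(2\lambda_k)\ge\frac{\lambda_k\|d^k\|^2}{2b_1}.$$

This gives the first inequality for some $i$. The others follow from Lemma 3.1 with $\Gamma=\|d^k\|^2/K$. ∎

The next estimate is the main tool of the paper.

**Proposition 3.1.** *For all $k_1\le k_2$,*

$$\sum_{k=k_1}^{k_2}\frac{\varepsilon_k\|d^k\|^2}{\lambda_k}\le C\Big(1+\sum_{k=k_1}^{k_2}\lambda_k+\log\frac{\varepsilon_{k_1}}{\varepsilon_{k_2}}\Big).$$

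**Proof.** Define

$$V(z,\varepsilon)=\sum_{i=1}^m\arctan\frac{r_i(z,\varepsilon)}{\varepsilon},$$

where $r_i$ is the residual of pair $i$. Then $|V|\le m\pi/2$. We claim that for every $k$,

$$V(z^{k+1},\varepsilon_k)-V(z^k,\varepsilon_k)\ge\frac{\varepsilon_k\|d^k\|^2}{C\lambda_k}-C\lambda_k.\tag{3.5}$$

If $\lambda_k>\bar\lambda$, this holds by boundedness once $C$ is large.

Consider a short iteration, and omit the subscripts. By (3.2), each residual changes from $r$ to $\tilde r=(1-\lambda)r$ and then to $\tilde r+\beta$, where $\beta=\beta(\lambda)$. The first change lowers its arctangent by at most $\frac12\log\frac1{1-\lambda}\le\lambda$. The second raises it by

$$\int_0^\beta\frac{\varepsilon\,ds}{(\tilde r+s)^2+\varepsilon^2}\ge\int_0^\beta\frac{\varepsilon\,ds}{(R+s)^2}=\frac{\varepsilon\beta}{R(R+\beta)}.$$

The last expression increases with $\beta$. For a blocking pair, (3.4) gives $\beta\ge\beta_0:=\|d\|^2R^2/(C\lambda)$. Moreover $\beta_0\le CR$, since $R\le6K\lambda$ and $d$ is bounded. The gain for this pair is therefore at least $\varepsilon\|d\|^2/(C\lambda)$, which proves (3.5).

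Finally, $\partial r/\partial\varepsilon=\varepsilon/\rho\le1$, so

$$\Big|\frac{\partial}{\partial\varepsilon}\arctan\frac r\varepsilon\Big|=\frac{|\varepsilon^2/\rho-r|}{R^2}\le\frac{\sqrt2}{\varepsilon}.$$

Replacing $\varepsilon_k$ by $\varepsilon_{k+1}$ thus changes $V$ by at most $\sqrt2\,m\log(\varepsilon_k/\varepsilon_{k+1})$. Summation of (3.5) completes the proof. ∎

**Theorem 3.1.** *Suppose that H 2.1 and H 2.2 hold. If the schedule satisfies $\sum_kk\sqrt{\mu_k}=\infty$, then every accumulation point of Algorithm A is C-stationary.*

**Proof.** Otherwise (2.1) holds. In this proof, constants may depend on the run. For $j\ge0$, let

$$I_j=\{k:2^{-j-1}\varepsilon_1<\varepsilon_k\le2^{-j}\varepsilon_1\},\qquad n_j=|I_j|,\qquad N_j=n_0+\dots+n_j .$$

Each $I_j$ is a finite, possibly empty, interval of integers. For large $j$, Proposition 3.1 and (2.1) give $\sum_{k\in I_j}1/\lambda_k\le C2^j$. By the Cauchy–Schwarz inequality,

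$$2^{-j}n_j^2\le C\sum_{k\in I_j}\lambda_k .$$

Hence $(2^{-j/2}n_j)$ is square summable. The sequence $(2^{-j/2}N_j)$ is its convolution with the summable sequence $(2^{-j/2})$, so it is square summable too. It follows that

$$\sum_kk\varepsilon_k\le\varepsilon_1\sum_j2^{-j}N_j^2<\infty,$$

a contradiction. ∎

By (2.2), the KKT residual of the smoothed problem at $(z^k,v^k)$ is at most $C\|d^k\|$. The same estimate therefore yields an iteration bound.

**Theorem 3.2.** *Let $\mu,\delta\in(0,1]$. Suppose that H 2.1 holds, and that H 2.2 holds for $N$ iterations with $\mu_k=\mu$ and $\|d^k\|\ge\delta$. Then*

$$N\le C\delta^{-3}\mu^{-1/4},$$

*where $C$ is independent of $\mu$ and $\delta$.*

**Proof.** Lemma 2.1(i) and Proposition 3.1 apply equally to finite runs. They give $\sum\lambda_k\le C\delta^{-2}$ and $\sum\|d^k\|^2/\lambda_k\le C\delta^{-2}\mu^{-1/2}$. Hence

$$N\delta^2\le\sum\|d^k\|^2\le\Big(\sum\lambda_k\|d^k\|^2\Big)^{1/2}\Big(\sum\frac{\|d^k\|^2}{\lambda_k}\Big)^{1/2}\le C\delta^{-1}\mu^{-1/4}.\qquad∎$$

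The curvature estimate $\lambda_k\ge\varepsilon/C$ gives $N\le C\delta^{-2}\mu^{-1/2}$. Theorem 3.2 improves on this when $\mu<\delta^4$.

We next treat two situations in which $\mu_k$ may decrease faster than any power of $k$. Convergence of the metrics is part of assumption H 4.1 of [15].

**Theorem 3.3.** *Suppose that H 2.1 and H 2.2 hold, and let $z^*$ be an accumulation point of Algorithm A with a schedule $\mu_k$. Then $z^*$ is C-stationary in each of the following cases:*

*(i) at most one pair is degenerate at $z^*$, and $\liminf_k k^{-1}\log(1/\mu_k)=0$;*

*(ii) the matrices $B_k$ converge, and $\liminf_k k^{-1/3}\log(1/\mu_k)=0$.*

**Proof.** Otherwise (2.1) holds. Choose $k_1$ and $\delta>0$ such that every iteration $k\ge k_1$ is short and has $\|d^k\|\ge\delta$. Let $N>k_1$ and $L=\log(2+1/\varepsilon_N)$. Constants may depend on the run but not on $N$. It suffices to prove $N\le CL$ in case (i) and $N\le CL^3$ in case (ii).

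For a pair $i$ and an iteration $k$, put

$$u^+=u+\lambda_kp,\qquad \rho^+=\|u^+\|,\qquad \hat u^+=u^+/\rho^+,\qquad \theta=\|\hat u^+-\hat u\|.$$

Then $\beta=\beta(\lambda_k)=\rho^+\theta^2/2\le2\rho^+$. With $\tilde r=(1-\lambda_k)r$, define

$$\Delta_{i,k}=\int_0^\beta\frac{ds}{\sqrt{(\tilde r+s)^2+\varepsilon_k^2}} .$$

The denominator is at most $3\rho+s$, and also at most $3\rho^++\beta$. Hence

$$\Delta_{i,k}\ge\log\Big(1+\frac{\theta^2\rho^+}{6\rho}\Big),\qquad \Delta_{i,k}\ge\frac{\theta^2}{10}.\tag{3.6}$$

We repeat the bookkeeping of Proposition 3.1 with $\operatorname{arsinh}(r/\varepsilon)$ in place of the arctangent. Up to iteration $N$, this function is bounded in absolute value by $CL$. It loses at most $2\lambda_k$ when $r$ becomes $\tilde r$, and it then gains $\Delta_{i,k}$. Its derivative in $\varepsilon$ is at most $\sqrt2/\varepsilon$ in absolute value. Therefore

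$$\sum_{k=k_1}^N\Delta_{i,k}\le CL\qquad\text{for every }i.\tag{3.7}$$

**Case (i).** By (3.4), a pair that blocks infinitely often is degenerate at $z^*$. After increasing $k_1$, one pair $i$ blocks every iteration. For this pair, $\rho^+\le C\lambda_k$.

The function $q\mapsto\|q\|-\langle\hat u,q\rangle$ is 2-Lipschitz, and

$$u+2\lambda_kp=(2\rho^+-\rho)\hat u+2\rho^+(\hat u^+-\hat u).$$

Thus

$$\delta^2\lambda_k/K\le\beta(2\lambda_k)\le2\max\{\rho-2\rho^+,0\}+C\lambda_k\theta .$$

So there is $\theta_0>0$ such that $\theta\le\theta_0$ implies $\rho^+<\rho/2$. If $\theta>\theta_0$, then (3.6) gives both $\log(\rho^+/\rho)\le\Delta_{i,k}+\log(6/\theta_0^2)$ and $\Delta_{i,k}\ge\theta_0^2/10$. In either situation, for a suitable $C$,

$$\log\frac{\rho_{i,k+1}}{\rho_{i,k}}\le\log\frac{\rho^+}{\rho}\le C\Delta_{i,k}-\log2 .$$

Summing, and using (3.7) and $\rho_{i,N}\ge\varepsilon_N$, we obtain $N\le CL$.

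**Case (ii).** Let $U_k=(\hat u_{i,k})_i$ and $U_k^+=(\hat u^+_{i,k})_i$. From (3.6), (3.7) and $\|\partial\hat u/\partial\varepsilon\|\le1/\varepsilon$, we have

$$\sum_{k=k_1}^{N-1}\|U_k^+-U_k\|^2\le CL,\qquad \sum_{k=k_1}^{N-1}\|U_{k+1}-U_k^+\|\le CL.\tag{3.8}$$

Put $\omega=\delta^2/(16K)$. The matrix $A_k$ is an affine function of $U_k$ and $\nabla F(x^k,y^k)$. The sequences $B_k$, $g_k$, $H_k$ and $\nabla F(x^k,y^k)$ converge. Under H 2.2, the direction is a uniformly continuous function of $(A_k,B_k,g_k,H_k)$. After increasing $k_1$, there is therefore $\omega'>0$ such that

$$k,l\ge k_1,\quad \|U_k-U_l\|\le\omega'\quad\Longrightarrow\quad\|d^k-d^l\|\le\omega .$$

Divide $\{k_1,\dots,N\}$ into consecutive intervals. Each interval is taken as long as possible subject to $\|U_k-U_l\|\le\omega'$, where $l$ is its first index.

Suppose that pair $i$ blocks some iteration of such an interval. By (3.4), $\|p_{i,l}\|\ge3\omega$. The scalar

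$$t_k=\langle u_{i,k},p_{i,l}\rangle/\|p_{i,l}\|$$

then increases by at least $2\omega\lambda_k$ at every iteration of the interval. Whenever pair $i$ blocks, we also have $|t_k|\le2K\lambda_k$ and $\varepsilon_N\le2K\lambda_k$. At those iterations, $\operatorname{arsinh}(t_k/\varepsilon_N)$ increases by at least $\omega/(2K+\omega)$. This function is bounded by $CL$, and every iteration is blocked by some pair. Hence each interval has at most $CL$ iterations.

Between the first indices of two consecutive intervals, $U_k$ moves by more than $\omega'$. The earlier interval therefore contributes at least $\omega'/2$ to the second sum in (3.8) or, by Cauchy–Schwarz, at least $1/(CL)$ to the first. There are thus at most $CL^2$ intervals, and $N\le CL^3$. ∎

## 4. Sharpness of the Conditions

Fix any parameters in Step 1, and put $c=c_0+\hat c$. For $\eta\in(0,\frac12]$ and $\gamma=c\eta/48$, consider

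$$\min\ \gamma\sqrt{1+x_0^2}\quad\text{s.t.}\quad 0\le x_i+y_i\perp y_i\ge0,\quad i=1,2.\tag{4.1}$$

The objective is convex and $\nabla_yF=I$. The MPEC linear independence constraint qualification holds everywhere. Since $x_0$ is unconstrained, a point with $x_0\ne0$ is not C-stationary, nor even weakly stationary.

**Theorem 4.1.** *For every $S>0$ there are $\Theta>0$ and a compact set $Z$ with the following property. Every schedule with $\sum_kk\sqrt{\mu_k}\le S$ admits a run of Algorithm A on (4.1) that stays in $Z$ and satisfies*

$$\|\Theta^{-1}B_k-I\|\le\eta,\qquad \|d^k\|\ge1\qquad\text{for all }k.$$

*This run satisfies H 2.2 and converges to a feasible point with $x_0\ge1$.*

**Proof.** We construct a sequence in which the two pairs take turns blocking the line search, and then verify that the algorithm generates it.

*Scales.* Let $\bar e_k=\sup_{j\ge k}j\varepsilon_j$. Monotonicity gives $\bar e_k\le2\sum_{l\ge k/2}\varepsilon_l$, so $\sum_k\bar e_k\le6S$. Define

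$$\ell_1=160\,\bar e_1,\qquad \ell_{k+1}=\max\{\ell_k/2,\ 160\,\bar e_{k+1}\},\qquad T_k=\frac{\ell_k}{160k},\qquad \Sigma=1920S.$$

Then

$$\ell_k/2\le\ell_{k+1}\le\ell_k,\qquad \sum_k\ell_k\le\Sigma,\qquad \varepsilon_k\le T_k,\qquad T_k-T_{k+1}\ge\frac{T_k}{2k}.$$

Let $M\ge\max\{1,32\Sigma\}$ be a constant to be fixed below. Let $\lambda_k$ be the power of two in $[\ell_k/M,\,2\ell_k/M)$. Since $k\ell_k\le\Sigma$, we have $\lambda_k\le1/(16k)$.

*The pairs.* Set $w_i^k=4\ell_k$ if $k-i$ is even, and $w_i^k=\ell_k$ otherwise. Write $(a,b)=(y_i^k,w_i^k)$ and $b^+=w_i^{k+1}$. For a step of size $\lambda_k$, the linearized equation (3.1) determines $a^+=y_i^{k+1}$ through

$$\Big(1-\frac a\rho\Big)(a^+-a)=\lambda_kr-(\rho-b)\frac{b^+-b}{\rho}.$$

If $|a|\le T_k$, then

$$0\le\rho-b\le\frac{T_k}{160k},\qquad |r|\le2T_k,\qquad 1-\frac a\rho\ge\frac12,\qquad |b^+-b|\le3\rho .$$

Consequently

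$$|a^+-a|\le\frac{T_k}{2k}\le T_k-T_{k+1}.\tag{4.2}$$

The map $a\mapsto a^+$ is continuous. By (4.2), the image of $[-T_k,T_k]$ contains $[-T_{k+1},T_{k+1}]$. Thus, for each $N$, the initial values for which $|y_i^k|\le T_k$ for all $k\le N$ form a nonempty compact set. These sets are nested, and we choose $y_i^1$ in their intersection.

Put $x_i^k=w_i^k-y_i^k$ for $i=1,2$. The bound $|r|\le2T_k$ also holds at $(a^+,b^+,\varepsilon_k)$, because $b^+\ge\ell_k/2$. Therefore

$$\|H(z^k,\mu_k)\|_1\le\ell_k/40,\qquad \|H(z^{k+1},\mu_k)\|_1\le\ell_k/40.\tag{4.3}$$

*The free variable and the metrics.* Define

$$\Theta=\frac{12M}{\gamma\eta},\qquad x_0^1=1+\frac{24\Sigma}{\eta},\qquad x_0^{k+1}=x_0^k-\lambda_k\Theta\gamma_k,$$

where $\gamma_k$ is the derivative of the objective at $x_0^k$. Since $\Theta\gamma\sum\lambda_k\le24\Sigma/\eta$, we have $x_0^k\ge1$ for all $k$. Hence $\gamma/\sqrt2\le\gamma_k\le\gamma$, and

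$$cM/8\le\Theta\gamma_k^2\le cM/4.\tag{4.4}$$

Let $d^k=(z^{k+1}-z^k)/\lambda_k$. By construction, $A_k^Td^k=-H_k$. For $i=1,2$, we have $|dw_i^k|\le3.5M$, $|dy_i^k|\le M/2$ and $|dx_i^k|\le4M$. These six components have Euclidean norm at most $8M$, whereas $|dx_0^k|=\Theta\gamma_k\ge8M/\eta$.

With $e_0$ the unit vector in the $x_0$ direction, we may therefore write

$$d^k=-\Theta\gamma_k(e_0+\omega_k),\qquad \omega_k\perp e_0,\qquad\|\omega_k\|\le\eta .$$

Set

$$B_k=\Theta\,(I+e_0\omega_k^T+\omega_ke_0^T).$$

Then $\|\Theta^{-1}B_k-I\|\le\eta$ and $B_kg_k=-d^k$. Step 2 thus returns $v^k=0$ and this direction $d^k$. Step 3 returns $c_k=c$ and $D_k=-\Theta\gamma_k^2-c\|H_k\|_1$.

*The line search.* The merit function is nonnegative, and its values at the points $z^k$ are bounded independently of $M$. Also $D_k\le-cM/8$. We fix $M$ so large, depending only on $S$, $\eta$ and the parameters, that Step 4 always rejects.

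Let $2\lambda_k\le\lambda\le1$. For the pair with $w_i^k=4\ell_k$,

$$w_i^k+\lambda\,dw_i^k\le4\ell_k-3\ell_k\lambda/\lambda_k\le-\ell_k\lambda/\lambda_k<-\lambda M/2.$$

Since $-\varphi(a,b,\mu)\ge-b$, its residual at the trial point exceeds $\lambda M/2$. By convexity of $f$, (4.3) and (4.4), the merit function increases by at least $c\lambda M(\frac12-\frac14-\frac1{80})>0$. Every such $\lambda$ is rejected.

At $\lambda=\lambda_k$, the objective decreases by at least $\lambda_k\Theta\gamma_k^2/\sqrt2$. Moreover,

$$c\|H(z^{k+1},\mu_k)\|_1\le\frac{c\ell_k}{40}\le\Big(\frac1{\sqrt2}-\alpha\Big)\lambda_k\Theta\gamma_k^2 .$$

Since $\alpha\lambda_k\le1$, the test in Step 5 is satisfied.

The algorithm therefore generates $\{z^k\}$. All coordinates except $x_0^k$ tend to zero, and $x_0^k$ decreases to a limit that is at least 1. The bounds on the iterates depend only on $S$ and $\eta$. Since $\nabla_yF=I$, H 2.2 holds. ∎

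Theorems 3.1 and 4.1 together show that, under H 2.1 and H 2.2, a schedule guarantees C-stationary accumulation points if and only if $\sum k\sqrt{\mu_k}=\infty$.

**Corollary 4.1.** *For each $\mu\in(0,1]$, there is a run on (4.1) with fixed smoothing parameter $\mu$ such that $\|d^k\|\ge1$ for all $k\le\mu^{-1/4}$. On these iterations, H 2.2 holds with $Z,a_1,b_1,\sigma$ independent of $\mu$.*

**Proof.** Let $N=\lfloor\mu^{-1/4}\rfloor$ and $\mu_k=4^{-\max\{k-N,0\}}\mu$. Then $\sum k\sqrt{\mu_k}\le4N^2\sqrt\mu\le4$. Take the first $N$ iterations given by Theorem 4.1 with $S=4$. ∎

The preceding construction uses oscillating metrics and two pairs. Against the halving rule of [15], neither is needed.

**Theorem 4.2.** *Let $\mu_k=2^{1-k}\mu_1$ with $\mu_1>0$. There are a smooth convex objective that attains its minimum on the feasible set of*

$$0\le x_1+y\perp y\ge0,\qquad (x_0,x_1,y)\in\mathbb R^3,$$

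*a number $\Theta>0$ and a starting point with the following property. Algorithm A with $B_k\equiv\Theta I$ satisfies H 2.2 and converges to a feasible point that is not weakly stationary.*

**Proof.** We perturb a self-similar orbit that alternates between the two half-axes.

*The model orbit.* Put

$$\kappa=\frac1{\sqrt2},\qquad E=\sqrt{5+4\sqrt2},\qquad X^*=(1,0),\qquad q_o=(-1,\kappa),\qquad q_e=(\tfrac12,-\kappa),$$

and let $Q=\begin{pmatrix}2&-1\\-1&2\end{pmatrix}$. The vectors $q_o$ and $q_e$ are independent. We can therefore define $\hat g\in\mathbb R^2$ by $\hat g^Tq_o=-q_o^TQq_o$ and $\hat g^Tq_e=-q_e^TQq_e$.

For $X\in\mathbb R^2$ and $\varepsilon>0$, let $r(X,\varepsilon)$ be the residual of Section 3. Let $q(X,\varepsilon,\theta)$ be the solution of

$$\min_q\ \hat g^Tq+\tfrac12q^TQq\quad\text{s.t.}\quad\nabla_Xr(X,\varepsilon)^Tq=-\theta\,r(X,\varepsilon).$$

This solution is a smooth function of its arguments. Define

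$$X'=X+q(X,E,\theta),\qquad \mathcal M(X,\theta)=2\big(X'+q(X',\kappa E,\theta)\big).$$

Since $\|(1,0,E)\|=2+\sqrt2=1/(1-\kappa)$, the gradient $\nabla_Xr$ equals $-(\kappa,1)$ at $(X^*,E)$ and $-(1,\kappa)$ at $((0,\kappa),\kappa E)$. These vectors are orthogonal to $q_o$ and $q_e$, respectively. For $(X,\theta)=(X^*,0)$, the two steps are thus $q_o$ and $q_e$, and $\mathcal M(X^*,0)=X^*$.

*Persistence.* We claim that, for small $\theta_0$, there is a sequence with

$$X_{j+1}=\mathcal M(X_j,2^{-j}\theta_0)\quad(j\ge0),\qquad \sup_j\|X_j-X^*\|=O(\theta_0).\tag{4.5}$$

Let $J$ be the derivative of $\mathcal M$ in $X$ at $(X^*,0)$. Choose $\omega\in(\frac12,1)$ different from the moduli of its eigenvalues. Regard (4.5) as an equation for $Y_j=X_j-X^*$ in the Banach space with norm $\sup_j\omega^{-j}\|Y_j\|$.

The equation is $C^1$ in $(Y,\theta_0)$ near the origin, and its derivative in $Y$ there is $Y\mapsto(Y_{j+1}-JY_j)_j$. This operator has a bounded right inverse: sum forward on the spectral subspace with moduli below $\omega$, and backward on the complementary one. The implicit function theorem proves the claim.

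*The problem and the run.* Let $\nu>0$ be small, and let $\theta_0$ be a small power of two. Set

$$h=\frac{\varepsilon_1}{E},\qquad \gamma^2=\frac{c\nu}{4(1-\alpha)},\qquad \Theta=\frac h{\nu\theta_0},\qquad \lambda_{2j+1}=\lambda_{2j+2}=2^{-j}\theta_0 .$$

With $X_j'=X_j+q(X_j,E,2^{-j}\theta_0)$, define

$$(y,w)^{2j+1}=2^{-j}hX_j,\qquad (y,w)^{2j+2}=2^{-j}hX_j',$$

$$x_1^k=w^k-y^k,\qquad x_0^1=0,\qquad x_0^{k+1}=x_0^k-\lambda_k\Theta\gamma .$$

The total displacement of $x_0$ is $4h\gamma/\nu$. Hence the linear function

$$\Lambda=\gamma x_0+\nu\,\hat g^T(y,\,x_1+y)$$

stays in a compact interval independent of $\theta_0$. Choose a smooth convex function $\chi$ that attains its minimum and equals the identity near this interval. Put $f=\chi\circ\Lambda$. Then $f\ge\Lambda$ everywhere.

By (2.2), the direction minimizes $g_k^Td+\|d\|^2/(2\Theta)$ subject to the linearized constraints. Eliminating $dx_1=dw-dy$ gives $dx_0=-\Theta\gamma$ and $(dy,dw)=\Theta\nu q$, where $q$ is the corresponding step in (4.5). Thus $z^{k+1}=z^k+\lambda_kd^k$.

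Equation (2.2) also gives $v^k=O(\nu)$. For small $\nu$, it follows that $c_k=c$ for all $k$. Furthermore, uniformly in $k$,

$$\frac{(1-\alpha)|D_k|}{c\,\Theta\nu}=\frac14+O(\nu)+O(\theta_0).\tag{4.6}$$

*The line search.* The residual $r$ is positive along the sequence. By (3.2), for $0<\lambda\le1$,

$$G_c(z^k+\lambda d^k,\mu_k)-G_c(z^k,\mu_k)\ge\lambda D_k+c\beta_k(\lambda),$$

with equality at $\lambda_k$. Since $\beta_k(\lambda)/\lambda$ is nondecreasing, Step 5 selects $\lambda_k$ provided that

$$\frac{c\beta_k(\lambda_k)}{\lambda_k}<(1-\alpha)|D_k|<\frac{c\beta_k(2\lambda_k)}{2\lambda_k}.\tag{4.7}$$

For $l=1,2$, the ratio $\beta_k(l\lambda_k)/(l\lambda_k\Theta\nu)$ tends uniformly, as $\theta_0\to0$, to $\psi(l)$ for odd $k$ and to $\kappa\psi(l)$ for even $k$. Here

$$\psi(l)=\frac1l\Big(\sqrt{(1-l)^2+l^2/2+E^2}-2-\sqrt2\Big)+1-\kappa .$$

Direct evaluation gives $\psi(1)<0.22$ and $\kappa\psi(2)>0.30$. By (4.6), inequalities (4.7) hold if first $\nu$ and then $\theta_0$ are chosen small enough.

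Finally, $G_c\ge\min\chi$, and its values along the sequence are bounded independently of $\theta_0$. Since $D_k\to-\infty$ uniformly as $\theta_0\to0$, Step 4 always rejects for small $\theta_0$.

The algorithm therefore generates this sequence, and H 2.2 holds because $\nabla_yF=1$. The limit has $x_1=y=w=0$ and $\partial f/\partial x_0=\gamma\ne0$. ∎

**Remark 4.1.** Theorem 4.2 shows that the hypothesis $\liminf k^{-1}\log(1/\mu_k)=0$ in Theorem 3.3(i) cannot be weakened to $\log(1/\mu_k)=O(k)$. For convergent metrics and several degenerate pairs, the exact threshold between Theorems 3.3(ii) and 4.2 remains open. The examples are worst-case constructions. We make no claim about the measure of the failing starting points or about particular quasi-Newton updates.
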